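# Fixed Points of Conservative State Value Estimation for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning commonly counters value over-estimation by penalizing the critic. Conservative State Value Estimation (CSVE) penalizes the states that the current policy reaches from the dataset in one model step. Its convergence proof holds that state distribution fixed, although training changes it with every policy update. In this paper, we ask whether the coupled actor and critic determine a value function at all, and we give a sharp answer in the tabular setting. With one-step rollouts, the value function is unique and efficiently computable if the dynamics are deterministic, or if $\gamma^2C\le1$, where $\gamma$ is the discount factor and $C$ is the one-step concentrability.

Further, we show that these conditions cannot be relaxed. Above the threshold $\gamma^2C=1$, arbitrarily little transition noise allows exponentially many solutions and makes finding an approximate one PPAD-complete. With rollouts of any fixed length greater than one, the same happens for deterministic dynamics, every discount factor, and $C$ arbitrarily close to one.

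## 1 Introduction

Offline reinforcement learning (RL) learns a policy from a fixed dataset. Values can be over-estimated where data are scarce, so methods such as CQL [2] and COMBO [3] subtract a penalty during the Bellman update. CSVE, due to Chen et al. [1], places the penalty on state values. It samples a dataset state, advances a model by one step under the current policy, and lowers the value of the resulting state.

Chen et al. prove that this update is a contraction when the policy and the penalized distribution are fixed. In their algorithm, however, the critic determines the policy, the policy determines which states are penalized, and the penalty changes the critic. We study the question this raises:

> When the penalized states move with the policy, does CSVE still have a unique fixed point, and can it be computed?

The answer depends on the rollout length, and one step turns out to be special. The contributions are as follows.

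- **Uniqueness for one-step rollouts.** For deterministic dynamics, the coupled problem is solved by a $\gamma$-contraction, whatever the data distribution and penalty weight. For stochastic dynamics, the same iteration converges linearly when $\gamma^2C\le1$, including at equality.
- **Matching hardness.** Every other case in Table 1 admits exponentially many fixed points and is PPAD-complete at constant accuracy.
- **Convergent algorithms.** We give an efficient method for the positive cases, and a step size at which an advantage-weighted actor-critic iteration converges for deterministic dynamics.

**Table 1.** Rollouts of exactly $H$ steps, on instances with $C\le C_0$, where $C_0>1$.

| Dynamics | $H=1$, $\gamma^2C_0\le1$ | $H=1$, $\gamma^2C_0>1$ | $H\ge2$ |
|---|---|---|---|
| Deterministic | unique, efficient | unique, efficient | PPAD-complete |
| Stochastic | unique, efficient | PPAD-complete | PPAD-complete |

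## 2 Preliminaries

**Offline Reinforcement Learning.** Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite MDP with $\gamma\in(0,1)$ and $|r|\le R_{\max}$. The available actions may depend on the state. The dataset has a state distribution $\mu>0$, written $d_u$ in [1]. Its behavior policy $\pi_\beta$ gives positive probability to every available action. Backups and rollouts use the same $P$, which may be read as the empirical model.

Distributions are row vectors, and $P^\pi$ is the state transition matrix of $\pi$. We write $\langle U,V\rangle=\mathbb E_\mu[UV]$, with norm $\|\cdot\|_\mu$. The one-step concentrability is
$$C=\max_{\pi,s}\frac{(\mu P^\pi)(s)}{\mu(s)}\ge1 .$$

**Constrained Policy Optimization.** Put $Q_V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')$. For a temperature $\kappa\ge0$, define
$$\mathcal B^\pi V(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q_V(s,a)-\kappa\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_\beta(\cdot|s)\big),\qquad \mathcal BV=\max_\pi\mathcal B^\pi V .$$
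The operator $\mathcal B$ is a $\gamma$-contraction in $L_\infty$. We call $\pi$ *greedy* for $V$ if $\mathcal B^\pi V=\mathcal BV$. For $\kappa>0$, the greedy policy is the advantage-weighted policy $\pi_V\propto\pi_\beta e^{Q_V/\kappa}$ [4].

**Model-based State Penalty.** A *rollout law* is a probability vector $w=(w_1,\dots,w_H)$ with $w_H>0$. Set
$$d^\pi=\sum_{n=1}^Hw_n\,\mu(P^\pi)^n,\qquad g^\pi=\frac{d^\pi}{\mu}-1 .$$
Note that $|g^\pi|\le C^H$. For a penalty weight $\alpha>0$, the tabular CSVE update [1, Eq. 3] is $V\gets\mathcal B^\pi V-\alpha g^\pi$. The algorithm of [1] takes $H=1$.

## 3 Fixed Points of Conservative State Value Estimation

We call $(V,\pi)$ a *fixed point*, and $V$ a *fixed value*, if neither the critic nor the actor has anything to update:
$$V=\mathcal B^\pi V-\alpha g^\pi,\qquad \mathcal B^\pi V=\mathcal BV. \tag{1}$$
An *$\varepsilon$-fixed point* satisfies both equations within $\varepsilon$ in $L_\infty$. In computational statements, all numbers are rational and the MDP is given explicitly. The proofs are in Appendices A and B.

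**Lemma 3.1.** A fixed point always exists. For $\kappa=0$ and any fixed $w$, finding an $\varepsilon$-fixed point is in PPAD.

### 3.1 Uniqueness Guarantees

Let $H=1$. Define
$$f(U)=\gamma^{-1}\mathbb E_\mu[\mathcal BU]-\mathbb E_\mu[U],\qquad \mathcal TV=\arg\min_U\ \tfrac12\|U-\mathcal BV\|_\mu^2+\alpha f(U). \tag{2}$$
This is the CSVE regression with a frozen target, in which the penalized successors come from the greedy policy of the function being fitted.

**Lemma 3.2.** The function $f$ is convex. Moreover, $U=\mathcal TV$ if and only if $U=\mathcal BV-\alpha g^\pi$ for some $\pi$ greedy for $U$. In particular, the fixed values are exactly the solutions of $V=\mathcal TV$.

**Theorem 3.3.** If $H=1$ and the dynamics are deterministic, then $\mathcal T$ is a $\gamma$-contraction in $L_\infty$ for all $\mu$, $\alpha$ and $\kappa$. Hence the fixed value is unique.

For stochastic dynamics, coverage can take the place of determinism.

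**Theorem 3.4.** Suppose $H=1$ and $\gamma^2C\le1$. Let $N$ be the least integer with $\gamma^N\le\frac12\sqrt{\min_s\mu(s)}$. For all $\alpha,\kappa,V,V'$,
$$\|\mathcal TV-\mathcal TV'\|_\mu\le\gamma\sqrt C\,\|V-V'\|_\mu,\qquad \|\mathcal T^NV-\mathcal T^NV'\|_\mu^2\le\Big(1-\frac1{16N}\Big)\|V-V'\|_\mu^2 .$$
Hence the fixed value is unique.

### 3.2 Limits of the Guarantees

Fix any rational $\gamma\in(0,1)$ and $\alpha>0$, and let $\kappa=0$. We call a class of instances *hard* if both of the following hold:

1. For every $n$, it contains an instance with $O(n)$ states and at least $3^n$ fixed values.
2. For some constant $\varepsilon>0$, finding an $\varepsilon$-fixed point is PPAD-complete on the class.

**Theorem 3.5.** Let $H=1$, $C_0>\gamma^{-2}$ and $\eta_0>0$. The class of instances with $C\le C_0$ is hard. This remains true if every state-action pair has at most two successors, one of which has probability at least $1-\eta_0$.

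**Theorem 3.6.** Let $w$ be any rational rollout law with $H\ge2$. There is a constant $C_0$ such that the class of deterministic instances with $C\le C_0$ is hard. If $w_H=1$, every $C_0>1$ has this property.

The instances in both theorems have bounded rewards and at most three actions per state. Their $\mu$ is the discounted state distribution of a behavior policy whose action probabilities are at least a constant $p_0>0$.

**Remark 1.** The following picture motivates the proofs. Take $H=1$. When the actor mixes two actions, their tie imposes a linear constraint on $V$, and the penalty acts as its Lagrange multiplier. The tabular critic then solves a *projected* Bellman equation. Deterministic ties fix differences $V(s)-V(s')$, which amounts to state aggregation and is stable [12]. Stochastic ties can impose $V(s')=\lambda V(s)$, the unstable feature of Tsitsiklis and Van Roy [13]. For $H\ge2$, the penalty lands on states other than those being compared, so the projection is no longer orthogonal.

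**Remark 2.** Hardness extends to advantage-weighted actors. The KL term lies in $[0,\log(1/p_0)]$. Hence an $\varepsilon$-fixed point at temperature $\kappa$ is an $(\varepsilon+\kappa\log(1/p_0))$-fixed point at temperature zero, and PPAD-hardness holds for all sufficiently small constant $\kappa$. This is also true if the critic omits the KL term, as it does in [1].

**Remark 3.** For the untruncated law $w_n=(1-\gamma)\gamma^{n-1}$, we have $g^\pi=(\nu^\pi/\mu-1)/\gamma$, where $\nu^\pi$ is the discounted occupancy from $\mu$. This is the gradient of a strictly convex function of $\nu^\pi$, so uniqueness follows from standard monotonicity arguments [15, 16]. Theorem 3.6 shows that every truncation to $H\ge2$ steps loses this property.

**Comparison with prior work:** Lemma 3.1 of [1] gives contraction for a fixed policy and a fixed penalized distribution. Theorems 3.3 and 3.4 let both move. PPAD-completeness is known for mean-field games [6], and for performative prediction with a sharp threshold [7]. Those problems allow the instance to specify how payoffs or data respond to the policy. Here that response is prescribed by CSVE, and the threshold does not depend on its strength $\alpha$. To our knowledge, neither uniqueness nor complexity had been determined for (1).

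## 4 Methodology

This section turns the one-step guarantees into algorithms.

### 4.1 Implicit Value Update

For $\kappa=0$, each application of $\mathcal T$ is a convex quadratic program.

**Theorem 4.1.** Let $\kappa=0$, and assume the hypotheses of Theorem 3.3 or 3.4. Iterating $\mathcal T$ finds an $\varepsilon$-fixed point in time polynomial in the input size, $1/(1-\gamma)$ and $\log(1/\varepsilon)$.

### 4.2 Advantage Weighted Iteration

For $\kappa>0$, one can instead alternate an actor update with a damped critic update:
$$V\gets(1-\omega)V+\omega\big(\mathcal B^{\pi_V}V-\alpha g^{\pi_V}\big). \tag{3}$$

**Theorem 4.2.** Suppose $H=1$, the dynamics are deterministic, and $0<\omega\le(1+\alpha\gamma C/\kappa)^{-1}$. Then (3) is a $(1-\omega(1-\gamma))$-contraction in $L_\infty$.

### 4.3 Discussion on implementation choices

Chen et al. choose one-step rollouts for sampling efficiency and to limit model error. Theorems 3.3 and 3.6 add a reason that applies even to a perfect model: among bounded rollout laws, only this one guarantees a unique fixed value on deterministic tasks.

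Our results concern the tabular equations with constant $\alpha$. They do not cover neural critics, the adaptive penalty weight, or the exploration bonus of [1]. For $\kappa>0$, the positive results keep the KL term in the backup. The hardness results are worst-case statements.

## 5 Related work

**Conservative Value Estimation:** The value bounds of CQL [2], COMBO [3] and CSVE [1] concern the evaluation of a given policy. Cheng et al. [5] note that the fixed-point behavior of CQL is not established in general, and use a Stackelberg objective instead. The implicit update (2) parallels CQL's maximization over the penalized action distribution.

**Stability of Bellman Iterations:** Function approximation [13] and Boltzmann backups [14] are known to destroy contraction. Neither is present in our hard instances, where the penalty is the only cause. Theorem 3.3 uses the lattice argument of Topkis [17] and an observation of Crandall and Tartar [18]. The factor $\gamma\sqrt C$ comes from a standard change of measure, as in [20].

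**Equilibrium Computation:** Performative RL [8] gives convergence when the environment responds weakly to the policy relative to a regularizer. Our reductions start from Pure-Circuit [9] and pass through gates like those of the threshold games of Papadimitriou and Peng [10]. The new step is to build these gates from the CSVE penalty under the restrictions of Theorems 3.5 and 3.6.

## 6 Conclusions

We classified when the actor and critic of tabular CSVE determine a value function. One-step rollouts do so for deterministic dynamics, and for stochastic dynamics up to the threshold $\gamma^2C=1$. In the remaining cases of Table 1, finding a fixed point is as hard as finding a Nash equilibrium. We leave open whether a modified short-rollout penalty can be both conservative and well posed for all stochastic dynamics.

## References

[1] L. Chen, J. Yan, Z. Shao, L. Wang, Q. Lin, S. Rajmohan, T. Moscibroda, D. Zhang. Conservative state value estimation for offline reinforcement learning. NeurIPS, 2023.

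[2] A. Kumar, A. Zhou, G. Tucker, S. Levine. Conservative Q-learning for offline reinforcement learning. NeurIPS, 2020.

[3] T. Yu, A. Kumar, R. Rafailov, A. Rajeswaran, S. Levine, C. Finn. COMBO: Conservative offline model-based policy optimization. NeurIPS, 2021.

[4] X. B. Peng, A. Kumar, G. Zhang, S. Levine. Advantage-weighted regression. arXiv:1910.00177, 2019.

[5] C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.

[6] B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? AAMAS, 2024.

[7] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[8] D. Mandal, S. Triantafyllou, G. Radanovic. Performative reinforcement learning. ICML, 2023.

[9] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS, 2022. arXiv:2209.15149.

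[10] C. Papadimitriou, B. Peng. Public goods games in directed networks. EC, 2021.

[11] K. Etessami, M. Yannakakis. On the complexity of Nash equilibria and other fixed points. SIAM J. Comput., 2010.

[12] G. Gordon. Stable function approximation in dynamic programming. ICML, 1995.

[13] J. Tsitsiklis, B. Van Roy. Feature-based methods for large scale dynamic programming. Machine Learning, 1996.

[14] K. Asadi, M. Littman. An alternative softmax operator for reinforcement learning. ICML, 2017.

[15] J.-M. Lasry, P.-L. Lions. Mean field games. Japanese J. Math., 2007.

[16] M. Geist et al. Concave utility reinforcement learning: the mean-field game viewpoint. AAMAS, 2022.

[17] D. Topkis. Minimizing a submodular function on a lattice. Operations Research, 1978.

[18] M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. Proc. AMS, 1980.

[19] M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys., 1980.

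[20] R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. JMLR, 2008.

## Appendix A: Proofs of the Positive Results

**Notation.** Subgradients are taken with respect to $\langle\cdot,\cdot\rangle$. The symbols $\vee$ and $\wedge$ denote the pointwise maximum and minimum.

**Proof of Lemma 3.1:** For each $\pi$, the equation $V=\mathcal BV-\alpha g^\pi$ has a unique solution, which is continuous in $\pi$. Map $\pi$ to the set of policies greedy for this solution. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a solution of (1).

For $\kappa=0$, let $\sigma_V(\cdot|s)$ maximize $p\cdot Q_V(s,\cdot)-\varepsilon\|p\|_2^2$ over the simplex. This is the Euclidean projection of $Q_V(s,\cdot)/(2\varepsilon)$, and it satisfies $\mathcal BV-\mathcal B^{\sigma_V}V\le\varepsilon$. The map
$$G(V)=\mathcal B^{\sigma_V}V-\alpha g^{\sigma_V}$$
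preserves the cube $\|V\|_\infty\le(R_{\max}+\alpha C^H)/(1-\gamma)$. It is computable in polynomial time, and its Lipschitz constant has polynomial bit length. For such maps, finding $V$ with $\|G(V)-V\|_\infty\le\varepsilon$ is in PPAD [11, Proposition 2.2]. The pair $(V,\sigma_V)$ is then an $\varepsilon$-fixed point. ∎

**Proof of Lemma 3.2:** Since $H=1$,
$$f(U)=\max_\pi\big\{\gamma^{-1}\mathbb E_\mu[\mathcal B^\pi0]+\langle g^\pi,U\rangle\big\},$$
so $f$ is convex. Because $\mu>0$, the maximizers are exactly the greedy policies. They form a compact convex set, and $g^\pi$ is affine in $\pi$. Danskin's theorem therefore gives
$$\partial f(U)=\{g^\pi:\pi\text{ greedy for }U\}.$$
The claim is now the optimality condition $\mathcal BV-U\in\alpha\,\partial f(U)$ for (2). ∎

**Proof of Theorem 3.3:** We first show that
$$\mathcal B(U\vee U')+\mathcal B(U\wedge U')\le\mathcal BU+\mathcal BU'. \tag{4}$$
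Fix a state $s$, and let $s_a$ be its successor under action $a$.

If $\kappa=0$, then $\mathcal BU(s)=\max_a[r(s,a)+\gamma U(s_a)]$. Thus $\mathcal B(U\vee U')=\mathcal BU\vee\mathcal BU'$ and $\mathcal B(U\wedge U')\le\mathcal BU\wedge\mathcal BU'$, which gives (4).

If $\kappa>0$, then $\mathcal BU(s)=\kappa\log Z(U)$, where $Z(U)=\sum_a\pi_\beta(a|s)e^{(r(s,a)+\gamma U(s_a))/\kappa}$. We have
$$Z(U\vee U')+Z(U\wedge U')=Z(U)+Z(U'),\qquad Z(U\wedge U')\le\min\{Z(U),Z(U')\}.$$
Hence $Z(U\vee U')Z(U\wedge U')\le Z(U)Z(U')$, which again gives (4).

Inequality (4) therefore holds with $f$ in place of $\mathcal B$. Let $\Pi Y$ be the unique minimizer of $E_Y(U)=\frac12\|U-Y\|_\mu^2+\alpha f(U)$. Take $Y\le Y'$, and put $U=\Pi Y$ and $U'=\Pi Y'$. Expanding the squares gives
$$E_Y(U\wedge U')+E_{Y'}(U\vee U')\le E_Y(U)+E_{Y'}(U')-\langle(U-U')_+,Y'-Y\rangle .$$
Since $U'$ minimizes $E_{Y'}$, it follows that $U\wedge U'$ minimizes $E_Y$. Thus $U\le U'$, and $\Pi$ preserves order.

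Adding a constant to $U$ does not change $f(U)$, so $\Pi(Y+c)=\Pi Y+c$ for constants $c$. Now take arbitrary $Y,Y'$ and $c=\|Y-Y'\|_\infty$. Applying $\Pi$ to $Y'-c\le Y\le Y'+c$ shows that $\Pi$ is nonexpansive in $L_\infty$. Hence $\mathcal T=\Pi\mathcal B$ is a $\gamma$-contraction. ∎

**Proof of Theorem 3.4:** Put $V_k=\mathcal T^kV$, $V_k'=\mathcal T^kV'$ and $\Delta_k=V_k-V_k'$. If $\pi,\pi'$ are greedy for $V_k,V_k'$, then
$$\gamma P^{\pi'}\Delta_k\le\mathcal BV_k-\mathcal BV_k'\le\gamma P^\pi\Delta_k .$$
Mixing the two policies state by state gives a policy $\sigma_k$ with $\mathcal BV_k-\mathcal BV_k'=A_k\Delta_k$, where $A_k=\gamma P^{\sigma_k}$. By Jensen's inequality, $\|A_kU\|_\mu^2\le\gamma^2C\|U\|_\mu^2$ for every $U$.

Set $e_k=A_k\Delta_k-\Delta_{k+1}$. By Lemma 3.2, $e_k/\alpha$ is the difference of subgradients of $f$ at $V_{k+1}$ and $V_{k+1}'$. Convexity gives $\langle e_k,\Delta_{k+1}\rangle\ge0$, and therefore
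$$\|\Delta_{k+1}\|_\mu^2+\|e_k\|_\mu^2\le\|A_k\Delta_k\|_\mu^2\le\gamma^2C\|\Delta_k\|_\mu^2 .$$
This proves the first inequality. It also gives $\sum_{k<N}\|e_k\|_\mu^2\le\|\Delta_0\|_\mu^2-\|\Delta_N\|_\mu^2$.

Unrolling the recursion yields
$$\Delta_N=A_{N-1}\cdots A_0\Delta_0-\sum_{k<N}A_{N-1}\cdots A_{k+1}e_k .$$
The first term has norm at most $\gamma^N\|\Delta_0\|_\infty\le\frac12\|\Delta_0\|_\mu$. Each $A_k$ is nonexpansive in $\|\cdot\|_\mu$. For $\Delta_0\ne0$ and $x=\|\Delta_N\|_\mu/\|\Delta_0\|_\mu$, Cauchy–Schwarz gives
$$x\le\tfrac12+\sqrt{N(1-x^2)} .$$
If $1-x^2<1/(16N)$, then $x<3/4$, so $1-x^2>7/16$. This contradiction proves the second inequality. ∎

**Proof of Theorem 4.1:** To compute $\mathcal TV$, minimize $\frac12\|U-\mathcal BV\|_\mu^2+\alpha\mathbb E_\mu[t/\gamma-U]$ subject to $t(s)\ge Q_U(s,a)$. Convex quadratic programs can be solved exactly in polynomial time [19]. A linear program then finds the policy $\pi$ of Lemma 3.2.

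For $U=\mathcal TV$, we have $U-\mathcal B^\pi U+\alpha g^\pi=\mathcal BV-\mathcal BU$. Thus $(U,\pi)$ is an $\varepsilon$-fixed point once $\|U-V\|_\infty\le\varepsilon$. Starting from zero, Theorem 3.3 or 3.4 ensures this after polynomially many iterations.

To control bit lengths, round each iterate. Since $\mathcal T$ is nonexpansive in the relevant norm, rounding errors accumulate at most additively, and polynomially many bits suffice. ∎

**Proof of Theorem 4.2:** Write $p_s(x)=P^{\pi_V}(x|s)$. By determinism, $p_s(x)$ is proportional to $e^{\gamma V(x)/\kappa}$ times a weight independent of $V$. The Jacobian of $V\mapsto g^{\pi_V}$ is therefore
$$J(x,x')=\frac{\gamma}{\kappa\mu(x)}\sum_s\mu(s)p_s(x)\big(\mathbf 1_{x=x'}-p_s(x')\big).$$
Its rows sum to zero, its off-diagonal entries are nonpositive, and its diagonal entries are at most $\gamma C/\kappa$. The Jacobian of (3) is $(1-\omega)I+\omega\gamma P^{\pi_V}-\omega\alpha J$. For the stated $\omega$, this matrix is nonnegative with row sums $1-\omega(1-\gamma)$. Integrating along a line segment proves the claim. ∎

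## Appendix B: Proofs of the Hardness Results

Multiplying $r,\alpha,V,\varepsilon$ by a common positive factor preserves the problem, so we take $\alpha=1$. We may also take $C_0$ rational. Write $y\in\operatorname{Sgn}(t)$ when $|y|\le1$ and $yt=|t|$.

### B.1 From gates to hard instances

Our MDPs have two kinds of states:

- A *plain state* has one ordinary action. One plain state is an absorbing sink $o$.
- A *switch* $i$ has two ordinary actions, $+$ and $-$, both with reward zero. No transition enters a switch.

For a switch, write
$$\mu(i)=2m_i,\qquad y_i=\pi(+|i)-\pi(-|i),\qquad b_i=P(\cdot|i,+)-P(\cdot|i,-).$$
Below, $P$ also denotes the transition matrix among plain states. A rollout can meet a switch only at its start. Hence, for policies using ordinary actions,
$$d^\pi=d^0+\sum_im_iy_i\ell_i,\qquad \ell_i=\sum_nw_n\,b_iP^{n-1},$$
where $d^0$ corresponds to $y=0$.

Give each plain state the reward $h(s)+d^0(s)/\mu(s)-1$. The offset $h(s)$ is zero unless specified. Equation (1) becomes
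$$V(s)=h(s)+\gamma PV(s)-\sum_i\frac{m_iy_i\ell_i(s)}{\mu(s)}\quad(s\text{ plain}),\qquad y_i\in\operatorname{Sgn}(b_iV). \tag{5}$$
The values at switches are then determined by (1) and affect nothing else.

A *gate* is a fixed finite set of plain states and switches, with positive rational weights proportional to $\mu$ and a parameter $c\in\{-1,0,1\}$. It has an output state and two inputs, which are output states of gates. We require four properties.

- **(G1)** Its internal transitions are acyclic. For each input, one designated plain state may move to that input. All other transitions stay in the gate or lead to $o$. Each $\ell_i$ is supported on the gate and $o$. The parameter $c$ enters only through $h$, which is proportional to $c$.
- **(G2)** At its output state, (5) reads $V=\gamma V(o)+\xi\theta$. Here $\xi>0$ is a constant, and $\theta=-y_i$ for a designated switch.
- **(G3)** Define the *gate system* to be (5) on the gate, with $V(o)=0$ and input values $\xi\theta_1,\xi\theta_2$, where $\theta_1,\theta_2\in[-1,1]$. Every solution with $c-\theta_1-\theta_2\ge\frac12$ has $\theta=1$.
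- **(G4)** If each output is used as an input at most four times, then $\mu P^\pi\le C_0\mu$ on the gate for every $\pi$.

Negating $c$, the inputs and all unknowns preserves the gate system. Thus (G3) also gives $\theta=-1$ when $c-\theta_1-\theta_2\le-\frac12$.

We use the following result.

**Pure-Circuit** [9, Corollary 2.3]. It is PPAD-complete to assign values in $\{0,1,\bot\}$ to the nodes of a circuit, with cycles allowed, subject to these constraints:

- NOT negates an input in $\{0,1\}$.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

This holds even when each node is an output of exactly one constraint and an input of exactly one constraint.

**Lemma B.1.** If a gate satisfies (G1)–(G4) with $C_0>1$, then the instances assembled from it below form a hard class. They have the additional properties stated after Theorem 3.6.

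**Proof of Lemma B.1:**

*Assembly.* Connect copies of the gate, using each output at most four times. Scale all weights by a common factor so that they sum to $\delta$, and put $\mu(o)=1-\delta$. Take $\delta\le\min\{1-\gamma,\,1-1/C_0\}$.

Ordinary rewards are bounded by $R=\max|h|+C_0^H$. Put $B=(R+C_0^H+1)/(1-\gamma)$. At each state other than $o$, add a *quit* action that leads to $o$ with reward $-(R+2B+1)$. Property (G4) and the bound $\mu(o)\ge1/C_0$ give $C\le C_0$.

Outside $o$, let $\pi_\beta$ quit with probability $1-1/C_0$ and divide the rest equally among ordinary actions. Then $\mu P^{\pi_\beta}\le\mu$ outside $o$, and $\gamma(\mu P^{\pi_\beta})(o)\le\gamma\le\mu(o)$. Hence $\rho=(\mu-\gamma\mu P^{\pi_\beta})/(1-\gamma)$ is a distribution, and $\mu$ is the discounted state distribution of $\pi_\beta$ from $\rho$.

*Approximate solutions.* Let $(V,\pi)$ be an $\varepsilon$-fixed point with $\varepsilon\le\frac12$. Constants in $O(\cdot)$ do not depend on $\delta$ or on the number of gates. We have
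$$\|V-\mathcal BV\|_\infty\le C_0^H+1,\qquad \|\mathcal BV\|_\infty\le R+\gamma\|V\|_\infty,$$
so $\|V\|_\infty\le B$. Quitting is therefore worse than an ordinary action by at least one, and has probability at most $\varepsilon$.

Let $\pi'$ be $\pi$ conditioned on not quitting. Entrywise, $|P^\pi-P^{\pi'}|\le\varepsilon(P^{\pi'}+P^{\rm quit})$. Telescoping the matrix powers gives $\|g^\pi-g^{\pi'}\|_\infty\le2HC_0^H\varepsilon$. Thus $(V,\pi')$ is an $O(\varepsilon)$-fixed point.

With $y$ taken from $\pi'$, the equations in (5) hold within $O(\varepsilon)$, and $|b_iV|-y_ib_iV=O(\varepsilon)$. Since $\sum_im_i\le\delta$ and $|\ell_i(o)|\le1$, the equation at $o$ gives $|V(o)|=O(\varepsilon+\delta)$. By (G1) and (G2), every gate system holds within $O(\varepsilon+\delta)$.

For sufficiently small constants $\varepsilon$ and $\delta$, it follows that every gate satisfies
$$c-\theta_1-\theta_2\ge\tfrac12\ \Rightarrow\ \theta\ge\tfrac34,\qquad c-\theta_1-\theta_2\le-\tfrac12\ \Rightarrow\ \theta\le-\tfrac34. \tag{6}$$
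Otherwise there would be violations with errors tending to zero. A gate system has a fixed number of bounded variables and continuous residuals, so a subsequence would converge to an exact solution contradicting (G3).

*Reduction.* Read $\theta\ge\frac34$ as $1$, $\theta\le-\frac34$ as $0$, and anything else as $\bot$. By (6), a gate with $c=0$ and a repeated input implements NOT, and a gate with $c=-1$ implements NOR.

For PURIFY with input $\theta_1$, use two gates with that input repeated and with $c=1$ and $c=-1$. Follow each by NOT. The arguments $1-2\theta_1$ and $-1-2\theta_1$ differ by two, so one has absolute value at least one and yields a Boolean output. If $|\theta_1|\ge\frac34$, both have absolute value at least $\frac12$ and sign opposite to $\theta_1$, so both outputs copy the input.

Every output is used at most four times, and the construction takes polynomial time. With Lemma 3.1, this proves PPAD-completeness.

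*Multiplicity.* By acyclicity, the values in a gate system are affine functions of $y$. Kakutani's theorem therefore gives a solution for any inputs. For $c=0$ and inputs $(-1,-1)$, this solution has $\theta=1$. Its negative solves the system for inputs $(1,1)$, and zero solves it for inputs $(0,0)$.

Two NOT gates that read each other thus have solutions with outputs $(1,-1)$, $(-1,1)$ and $(0,0)$. In each solution, the two gates have opposite $y$. Their contributions to the equation at $o$ cancel, so $V(o)=0$ solves it exactly. Taking $n$ such pairs gives $3^n$ solutions of (5) with distinct $V$. Each satisfies $\|V\|_\infty\le B$, so quitting is not greedy and each is a fixed point. ∎

### B.2 One-step rollouts with noise

The gate uses a chain of ties that acts as an exact comparator.

**Lemma B.2.** Let $L\ge1$ be an integer, $q=1+1/L$, and $z_0=z_{L+1}=W_{L+1}=0$. Suppose that
$$W_k-qW_{k+1}+z_k-z_{k+1}=F\,\mathbf 1_{k=0}\qquad(0\le k\le L), \tag{7}$$
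and that $z_k\in\frac kL\operatorname{Sgn}(W_k-W_{k-1})$ for $1\le k\le L$. If $F>0$, then $W_L=1$.

**Proof of Lemma B.2:** Put $Y_k=W_k+z_k$. Then $Y_L=0$, and for $k<L$,
$$Y_k\ge qY_{k+1}-z_{k+1}/L\ge qY_{k+1}-(k+1)/L^2 .$$
Backward induction gives $Y_k\ge-1+k/L$. Hence $m=\min_{0\le k\le L}W_k\ge-1$.

Let $[a,b]\subseteq[0,L]$ be a maximal interval on which $W_k=m$, and put $n=b-a+1$. Maximality gives $z_a=-a/L$, also when $a=0$.

Suppose $b<L$. Then $W_{b+1}>m$ and $z_{b+1}=(b+1)/L$. Summing (7) over $[a,b]$ gives
$$0\le nm-q(n-1)m-qW_{b+1}-\frac{a+b+1}L<-\frac{nm}L-\frac{a+b+1}L\le-\frac{2a}L,$$
which is impossible.

Thus $b=L$, and the same sum gives $F\,\mathbf 1_{a=0}=(m-1)a/L$. Since $F>0$, we must have $a>0$ and $m=1$. ∎

**Proof of Theorem 3.5:** Choose $L$ so that $q=1+1/L$ satisfies $q^2<\gamma^2C_0$. For a small rational $\eta>0$, put
$$\lambda=\frac q{\gamma(1-\eta)},\qquad \eta'=\frac\eta{\gamma(1-\eta)},\qquad m_k=\frac kL\lambda^{1-k-L},\qquad m_*=\frac{2\gamma\eta^3(1-\eta)}{(1-\eta)^2+\eta^2}.$$
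The gate is given below. Any probability not listed goes to $o$.

| State | Weight | Transitions |
|---|---|---|
| $s_0$ | $1$ | $s_1$ w.p. $1-\eta$; $v$ w.p. $\eta$ |
| $s_k$, $0<k<L$ | $\lambda^{-2k}$ | $s_{k+1}$ w.p. $1-\eta$ |
| $s_L$ (output) | $\lambda^{-2L}$ | $o$ |
| $u$ | $\eta$ | first input w.p. $\eta$; $u'$ w.p. $1-\eta$ |
| $u'$ | $\eta$ | second input w.p. $\eta'$ |
| $v$ | $\eta$ | $o$ |
| switch $k$, $1\le k\le L$ | $2m_k$ | $+$: $s_k$ w.p. $\eta/\lambda$. $\ -$: $s_{k-1}$ w.p. $\eta$ |
| switch $*$ | $2m_*$ | $+$: $u$ w.p. $1-\eta$, $v$ w.p. $\eta$. $\ -$: $o$ |

Set $h(s_0)=\gamma\eta m_*c/2$. Since $H=1$, we have $\ell_i=b_i$. Property (G1) is immediate, and (G2) holds with $\xi=\eta$ and $\theta=-y_L$.

For (G3), the gate system gives
$$V(u)=\gamma\eta^2(\theta_1+\theta_2)-m_*y_*\frac{1-\eta}\eta,\qquad V(v)=-m_*y_* .$$
Therefore
$$b_*V=\gamma\eta^2(1-\eta)(\theta_1+\theta_2-2y_*).$$
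Since $|\theta_1+\theta_2|\le2$, the condition $y_*\in\operatorname{Sgn}(b_*V)$ forces $2y_*=\theta_1+\theta_2$.

Write $V(s_k)=\eta\lambda^{k-L}W_k$ and $z_k=(k/L)y_k$, with $z_0=z_{L+1}=0$. Then
$$b_kV=\eta^2\lambda^{k-1-L}(W_k-W_{k-1}),$$
and the sum in (5) at $s_k$ equals $\eta\lambda^{k-L}(z_k-z_{k+1})$. Because $\gamma(1-\eta)\lambda=q$, the equations at $s_0,\dots,s_L$ are exactly (7), with
$$F=\tfrac12\gamma\lambda^Lm_*(c-\theta_1-\theta_2).$$
When $F>0$, Lemma B.2 gives $\theta=W_L=1$. This proves (G3).

For (G4), the ratio $\mu P^\pi/\mu$ at any $s_k$ is at most
$$(1-\eta)\lambda^2+4\eta+4\eta\eta'\lambda^{2L}.$$
The three terms account for the chain, the two adjacent switches, and the states that read the output. At $u,u',v$, the ratios are at most $2m_*/\eta$, $1$ and $1+2m_*$, respectively. As $\eta\to0$, the largest of these bounds tends to $q^2/\gamma^2<C_0$.

Fix $\eta$ small enough that (G4) holds and $\eta'\le\min\{\eta_0,\frac12\}$. Every transition then has the required form, and Lemma B.1 applies. ∎

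### B.3 Longer rollouts without noise

**Proof of Theorem 3.6:** The gate has the following four plain states, whose transitions are deterministic.

| State | Weight | Successor |
|---|---|---|
| $x$ | $1$ | $v$ |
| $v$ (output) | $\mu_v$ | $o$ |
| $u_1,u_2$ | $8$ each | first and second input, respectively |

It also has three switches:

- For $i=1,2$, action $+$ of switch $i$ reaches $x$ in $H$ steps, and action $-$ reaches $u_i$ in $H$ steps.
- Action $+$ of switch $0$ reaches $x$ in $H-1$ steps, and action $-$ leads to $o$.

Each path has its own intermediate plain states, all of weight $K$. Put
$$m_0=\frac{\xi\mu_v}{w_H},\qquad m_1=m_2=\frac{16\gamma\xi}{w_H},\qquad h(u_1)=h(u_2)=-\frac{\gamma\xi c}2 .$$
Take $\mu_v=33$ if $w_H=1$, and $\mu_v=\gamma w_H$ otherwise. Choose a rational $\xi>0$ such that every $2m_i\le\frac13$.

No rollout from a switch reaches an input through $u_1$ or $u_2$, so (G1) holds. Only switch $0$ reaches $v$ within $H$ steps, so (G2) holds with $\theta=-y_0$.

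Put $X=V(x)/(\gamma\xi)$. Eliminating the intermediate states and $u_1,u_2$ from the gate system leaves
$$X=(1+\zeta)\theta-16(y_1+y_2),\qquad U_i:=\theta_i-\tfrac c2+(2+\sigma)y_i,$$
$$y_i\in\operatorname{Sgn}(X-U_i)\quad(i=1,2),\qquad -\theta\in\operatorname{Sgn}(X+\sigma'\theta),$$
where
$$\zeta=\frac{\mu_vw_{H-1}}{\gamma w_H}\in[0,1],\qquad \sigma=\frac{2m_1\sum_{n<H}\gamma^{n-1}w_n}{K\gamma^H\xi},\qquad \sigma'=\frac{m_0\sum_{n<H-1}\gamma^{n-1}w_n}{K\gamma^{H-1}\xi}.$$
If $w_H=1$, take $K=\frac13$; in this case $\sigma=\sigma'=0$. Otherwise, take $K$ large enough that $\sigma,\sigma'\le\frac1{16}$.

To prove (G3), suppose $c-\theta_1-\theta_2\ge\frac12$ but $\theta<1$. The last sign condition gives $X\ge-\frac1{16}$. Hence $y_1+y_2\le\frac{33}{256}$, and
$$U_1+U_2\le-\tfrac12+\tfrac{33}{16}\cdot\tfrac{33}{256}<-\tfrac18 .$$
Some $i$ therefore has $U_i<-\frac1{16}\le X$. This forces $y_i=1$, and then $U_i\ge-\frac32+2>0$, a contradiction.

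Property (G4) holds for some constant $C_0>1$, because the weights are fixed and the in-degrees are bounded. If $w_H=1$, the total weight entering each state of the gate is at most its own weight:

- at most $1$ enters $x$;
- at most $1+4\cdot8=33$ enters $v$;
- at most $\frac13$ enters any other plain state of the gate.

In that case (G4) holds for every $C_0>1$. Lemma B.1 completes the proof. ∎
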